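# One-round inference in sparse multivariate regression and conditional Gaussian graphical models with a nearly linear number of unbalanced machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Averages of locally debiased estimators are known to match full-sample inference when the number of machines is $K=o(\sqrt n/L)$, where $n$ is the total sample size and $L$ is a sparsity level times a logarithm. This paper extends the range to $K=o(n/L)$, for $L=o(\sqrt n)$, with one round of communication and arbitrary sub-sample sizes. The result covers every entry of the conditional precision matrix and any block of the coefficient matrix chosen in advance. The largest machine estimates the bias of the weighted average and removes it. When $K=o(n/L^2)$, only a vanishing fraction of the machines need to send a dense vector of the dimension of the covariates. A lower bound over all one-round protocols is also proved. For bounded-degree graphs, many covariates and $K\ge\sqrt n$, it shows that the communication cost is optimal up to logarithmic factors, including its dependence on the number of responses.

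**Keywords:** Multivariate regression; Conditional Gaussian graphical models; Bias correction; Unbalanced distributed data; Communication lower bounds

## 1 Introduction

Regressing $p$ responses on $q$ covariates raises two questions: which covariates act on which responses, and how the responses depend on each other once the covariates are accounted for. The first concerns the coefficient matrix $\Gamma$ and the second the precision matrix $\Theta$ of the noise. Both arise when gene expression is related to genetic variants (Yin and Li, 2011). For data held in one place, entrywise inference was developed by Zhang and Zhang (2014), van de Geer et al. (2014), Janková and van de Geer (2015) and Chen et al. (2016).

When the data are spread over $K$ machines, the standard one-round method averages locally debiased estimators (Lee et al., 2017; Battey et al., 2018). Versions for precision matrices appear in Arroyo and Hou (2016) and Sun and Xia (2024). Averaging does not reduce the remaining local bias, and the inference theory of Battey et al. (2018) requires $K=o(\sqrt n/(s\log q))$ at sparsity $s$. To our knowledge, this is the widest published range for one round with messages of length linear in $q$. Other methods admit more machines by using further resources. They broadcast an estimate and collect gradients (Wang et al., 2017; Jordan et al., 2019; Tu et al., 2023), transmit $q\times q$ Hessians (Cai et al., 2022), or give the initial estimator a larger sample (Zheng et al., 2021).

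The closest work is Nezakati and Pircalabelu (2024), who treat both matrices with unequal sub-sample sizes. Up to sparsity and logarithmic factors, their Theorem 4 on $\Gamma$ allows $K=O(n^\pi)$, with $\pi<1/4$ for inverse-variance weights and $\pi<1/2$ for sample-size weights. Their Theorem 5 on $\Theta$ allows $\pi\le1/3$. Both bound the total sparsity of $\Gamma$ in terms of the smallest sub-sample, and the second also assumes irrepresentability.

This paper obtains the same limiting distributions for $K=o(n/L)$. There is no condition on the smallest sub-sample and no irrepresentability condition, and only the column sparsity of $\Gamma$ matters. We also show that the additional communication is necessary. It has two parts, one proportional to the number of responses and one shared by all responses.

Several ingredients are borrowed. We use the Dantzig selector and its precision-matrix version (Candès and Tao, 2007; Cai et al., 2011), cross-fitting (Chernozhukov et al., 2018), and a sub-sample Hessian in place of the full one (Wang et al., 2017; Jordan et al., 2019). Estimating the second-order bias of a first-order estimator is the theme of Robins et al. (2008), and Zhang et al. (2013) correct the bias of averaging in fixed dimension. The lower bound follows the data-processing approach of Braverman et al. (2016) and Dagan and Shamir (2018). It adapts the correlation shift of Hadar et al. (2019), the sub-Gaussian score argument of Barnes et al. (2020), and the usual mixture argument, as in Cai and Guo (2017).

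Section 2 sets out the model and Section 3 the local computations. Section 4 gives the aggregated estimators and their limits. Section 5 contains the lower bound and Section 6 discusses limitations. Proofs are in Appendices A and B.

## 2 Notation and preliminaries

We observe $n$ independent copies $(X_i,Y_i)$ from the model
$$Y=\Gamma^\top X+\varepsilon,\qquad X\sim\mathcal N_q(0,Q),\quad \varepsilon\sim\mathcal N_p(0,\Sigma),\quad \Theta=\Sigma^{-1},\tag{1}$$
with $X$ and $\varepsilon$ independent. Machine $k$ holds $n_k$ observations, where $n_1\ge\dots\ge n_K$. Machine 1 is the *hub*. Each other machine, called a *worker*, sends it one message and receives nothing.

Let $e_a$ be a coordinate vector, $\Gamma_b=\Gamma e_b$ and $\omega_a=Q^{-1}e_a$. Fix a set $\mathcal A$ of covariates, possibly empty, and a set $\mathcal B$ of responses. Put $r=|\mathcal A|+|\mathcal B|$, and let $B$ be the $q\times r$ matrix with columns $\omega_a$, $a\in\mathcal A$, and $\Gamma_b$, $b\in\mathcal B$. The subscripts $a$ and $b$ refer to these two groups of columns. We assume the following, with $\Lambda$ and $s$ known.

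**(A1)** The eigenvalues of $Q$ and $\Sigma$ lie in $[1/\Lambda,\Lambda]$.

**(A2)** Each column of $B$ has at most $s$ non-zero entries.

Let $w\ge1$. We take $w=1$ for inference on $\Gamma$, and $w$ equal to the column sparsity of $\Theta$ for inference on $\Theta$. Define
$$\ell=\log(nqr),\qquad L=ws\ell,\qquad \delta=KL/n,\qquad \bar K=\max\{K,\sqrt n\}.\tag{2}$$

The norm $\|\cdot\|_\infty$ is entrywise, $\|\cdot\|_{\rm op}$ is the spectral norm, and $a_n\gg b_n$ means $b_n=o(a_n)$. Constants $c,C$ depend only on $\Lambda$, and $C_0,\dots,C_3$ are sufficiently large constants of this kind. All other quantities may vary with $n$, so the limits below are uniform in the parameters.

The Dantzig selector is
$$\mathrm{DS}(G,u,\lambda)\in\arg\min\{\|\theta\|_1:\|u-G\theta\|_\infty\le\lambda\}.\tag{3}$$
It is applied column by column when $u$ is a matrix, and is set to zero if the program is infeasible.

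Machines with $n_k<C_0L$ are discarded. Our limit theorems have $KL=o(n)$, so this removes at most $C_0KL=o(n)$ observations and affects neither their hypotheses nor their conclusions. In Sections 3 and 4 we therefore assume that $n_k\ge C_0L$ for every $k$.

## 3 Local estimators and messages from the $k$-th sub-sample

Let $U_i$ be the $q\times r$ matrix with columns $e_a$, $a\in\mathcal A$, and $X_iY_{ib}$, $b\in\mathcal B$. Then $\mathbb EU_i=QB$.

Machine $k$ splits its data into folds $I_{k1},I_{k2}$ of size $\lfloor n_k/3\rfloor$ and a *held-out* fold $I_{k3}$. For $f=1,2$ it computes
$$\mathrm{DS}\Big(\frac1{|I_{kf}|}\sum_{i\in I_{kf}}X_iX_i^\top,\ \frac1{|I_{kf}|}\sum_{i\in I_{kf}}U_i,\ C_1\sqrt{\ell/n_k}\Big)$$
and keeps the $s$ entries of largest modulus in each column. The result is the *pilot* $\hat B^{(k,f)}$. Set $\hat B_i=\hat B^{(k,2)}$ for $i\in I_{k1}$ and $\hat B_i=\hat B^{(k,1)}$ for $i\in I_{k2}\cup I_{k3}$.

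Denote the columns of $\hat B_i$ by $\hat\omega_{i,a}$ and $\hat\Gamma_{i,b}$, and put $\hat\varepsilon_{ib}=Y_{ib}-X_i^\top\hat\Gamma_{i,b}$. With sums over the observations on machine $k$, the local estimators are
$$\hat\Gamma^d_{ab,k}=\frac1{n_k}\sum_i\big(e_a^\top\hat\Gamma_{i,b}+\hat\omega_{i,a}^\top X_i\hat\varepsilon_{ib}\big),\qquad \hat\Sigma_{bb',k}=\frac1{n_k}\sum_i\hat\varepsilon_{ib}\hat\varepsilon_{ib'}.\tag{4}$$
Let $\bar\Gamma$ and $\bar\Sigma$ be their averages with weights $n_k/n$. To describe the errors of these averages, write $\Delta_i=B-\hat B_i$, $\Psi_i=U_i-X_iX_i^\top B$, $S=n^{-1}\sum_i\varepsilon_i\varepsilon_i^\top$, and
$$V_i=\Delta_i^\top\Psi_i+\Psi_i^\top\Delta_i+\Delta_i^\top(X_iX_i^\top-Q)\Delta_i,\qquad V=\frac1n\sum_{i=1}^nV_i,\qquad H=\frac1n\sum_{i=1}^n\Delta_i^\top Q\Delta_i .$$

**Lemma 1.** *For $a\in\mathcal A$ and $b,b'\in\mathcal B$,*
$$\bar\Gamma_{ab}-\Gamma_{ab}=\frac1n\sum_{i=1}^n\omega_a^\top X_i\varepsilon_{ib}-(V+H)_{ab},\qquad \bar\Sigma_{bb'}=S_{bb'}+(V+H)_{bb'}.\tag{5}$$

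See Appendix A.1 for the proof.

The term $V$ averages out. The entries of $H$ are only bounded by a multiple of $KL/n$, which leads to the usual restriction $K=o(\sqrt n/L)$. The following messages allow the hub to estimate $H$.

**(M1)** Every worker sends its two pilots and the estimators (4). This takes $O(r^2+rs)$ numbers.

**(M2)** Machines $k\le J$ provide the *score* $\sum_{i\in I_{k3}}(U_i-X_iX_i^\top\hat B_i)$, which takes $qr$ numbers. Here $1\le J\le K$. We write $\mathcal G=\bigcup_{k\le J}I_{k3}$ and $g=|\mathcal G|$.

**(M3)** Workers may send *anchors* $|I|^{-1/2}\sum_{i\in I}X_i$, for disjoint sets $I\subset I_{k3}$ fixed in advance. Each takes $q$ numbers. The hub also uses each of its own held-out covariate vectors as an anchor. We denote all the anchors by $A_1,\dots,A_m$.

An anchor is a rescaled sample mean, so it need not be an individual record. The anchors are independent $\mathcal N_q(0,Q)$ vectors, and always $g,m\ge n_1/3$.

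## 4 The bias-corrected aggregated estimators

The hub computes
$$\hat Q=\frac1m\sum_{j=1}^mA_jA_j^\top,\qquad \hat U=\frac1g\sum_{i\in\mathcal G}\big(U_i-X_iX_i^\top\hat B_i+\hat Q\hat B_i\big),\qquad \tilde B=\mathrm{DS}(\hat Q,\hat U,\lambda),\tag{6}$$
with $\lambda=C_2\sqrt{\ell(1/g+\delta/m)}$. Put $D_i=\tilde B-\hat B_i$ and $\bar D=n^{-1}\sum_iD_i$. The estimated bias is
$$\hat H=\frac1n\sum_{i=1}^nD_i^\top\hat QD_i+\bar D^\top(\hat U-\hat Q\tilde B)+(\hat U-\hat Q\tilde B)^\top\bar D.\tag{7}$$
Since $\hat B_i$ takes only two values on each machine, $\hat H$ can be computed from the messages. The corrected estimators are
$$\tilde\Gamma_{ab}=\bar\Gamma_{ab}+\hat H_{ab},\qquad \tilde\Sigma_{bb'}=\bar\Sigma_{bb'}-\hat H_{bb'}.\tag{8}$$
With $R=\hat H-H-V$, Lemma 1 gives
$$\tilde\Gamma_{ab}-\Gamma_{ab}=\frac1n\sum_{i=1}^n\omega_a^\top X_i\varepsilon_{ib}+R_{ab},\qquad\tilde\Sigma_{bb'}=S_{bb'}-R_{bb'}.\tag{9}$$

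**Theorem 1.** *Assume* (A1) *and* (A2)*, and let $\mathcal Y=\{y\in\mathbb R^r:\|y\|_2\le1,\ \|y\|_1^2\le w\}$. For all $y,z\in\mathcal Y$ and $1\le x\le3\ell$,*
$$\mathbb P\big(|y^\top Rz|>C\sqrt x\,\rho_n\big)\le Ce^{-x},\qquad \rho_n=\sqrt{\frac\delta g}+\frac{\delta}{\sqrt m}+\frac Lg+\frac{L\delta}m.\tag{10}$$

See Appendix A.2 for the proof. The four terms of $\sqrt n\rho_n$ are $\sqrt{KL/g}$, $KL/\sqrt{nm}$, $L\sqrt n/g$ and $KL^2/(m\sqrt n)$. They all tend to zero if and only if
$$g\gg\bar KL\qquad\text{and}\qquad m\gg K\bar KL^2/n.\tag{11}$$

**Theorem 2.** *Take $w=1$ and assume* (A1)*,* (A2) *and* (11)*. For $a\in\mathcal A$ and $b\in\mathcal B$, let $\tilde\omega_a$ be column $a$ of $\tilde B$ and let $\tilde\sigma^2_{ab}=(e_a^\top\tilde\omega_a)\tilde\Sigma_{bb}$. Then*
$$\frac{\sqrt n(\tilde\Gamma_{ab}-\Gamma_{ab})}{\tilde\sigma_{ab}}\xrightarrow{d}\mathcal N(0,1),\qquad \tilde\sigma_{ab}^2=(Q^{-1})_{aa}\Sigma_{bb}+o_p(1).$$

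For the precision matrix, take $\mathcal A=\emptyset$ and $\mathcal B=\{1,\dots,p\}$, so that (A2) concerns only $\Gamma$. The hub estimates and debiases $\Theta$ after aggregation:
$$\hat\Theta=\mathrm{DS}\big(\tilde\Sigma,I_p,C_3\sqrt{\ell/n}\big),\qquad\tilde\Theta=\hat\Theta+\hat\Theta^\top-\hat\Theta^\top\tilde\Sigma\hat\Theta .$$

**Theorem 3.** *Suppose that each column of $\Theta$ has at most $d$ non-zero entries. Take $w=d$ and assume* (A1)*,* (A2) *and* (11)*. Then $\|\tilde\Theta-\Theta\|_\infty=O_p(\sqrt{\ell/n})$ and, for every pair $(b,b')$,*
$$\frac{\sqrt n(\tilde\Theta_{bb'}-\Theta_{bb'})}{(\tilde\Theta_{bb}\tilde\Theta_{b'b'}+\tilde\Theta_{bb'}^2)^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

Both theorems are proved in Appendix A.3. The limiting variances are those of the full-sample debiased estimators, so the Wald intervals have the same asymptotic length as with pooled data. The next result translates (11) into conditions on $K$.

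**Corollary 1.** *Condition* (11) *can be met in each of the following cases.*

*a) If $n_1\gg\bar KL$, it suffices that the workers send* (M1)*.*

*b) If $K=o(n/L^2)$, it suffices that, in addition, $o(K)$ workers send one score and one anchor each.*

*c) If $K=o(n/L)$ and $L=o(\sqrt n)$, it suffices to add $o(K)$ scores and $o(n)$ anchors to* (M1)*.*

See Appendix A.4 for the proof.

**Remark 1.** Since $n_1\ge n/K$, part a) contains the classical range $K=o(\sqrt n/L)$. It also shows that imbalance helps. If the hub holds a fixed fraction of the data and $L=o(\sqrt n)$, then (M1) alone suffices for all $K=o(n/L)$.

**Remark 2.** Suppose that $\log n=O(\log q)$ and $\Gamma\neq0$. The sparsity conditions in Theorem 4 of Nezakati and Pircalabelu (2024) then give $L^2=o(\min_kn_k)$ for a single entry of $\Gamma$, where $r=2$. Those in their Theorem 5 give the same bound for $\Theta$. In both cases $KL^2=o(n)$. Under (1) and (A1), part b) therefore yields their limiting distributions *with the growth condition on $K$ deleted*.

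## 5 Lower bounds for one-round protocols

A protocol with budget $T$ lets worker $k$ send $\beta_k$ bits, where $\sum_{k\ge2}\beta_k\le T$. A message may be any function of the local data and of shared randomness. The hub may output any function of its own data, the messages and that randomness.

Let $\mathcal P$ be the class of models (1) that satisfy (A1) with $\Lambda=4$ and have $\|\Gamma\|_\infty\le2$, at most $s$ non-zero entries in each column of $\Gamma$ and $Q^{-1}$, and at most two in each column of $\Theta$. In this section we assume:

**(B1)** $n_2=\dots=n_K=N\le n_1$, with $K,p\ge2$, $s\ge3$, $N\ge\max\{p,s,\log n\}$ and $q\ge s(n+N^2)$.

Define
$$g_T=n_1+\frac{NT}{pq},\qquad m_T=n_1+\frac Tq.$$

**Theorem 4.** *Under* (B1)*, for all sufficiently large $n$, every estimator $\check\Theta$ produced by a protocol with budget $T$ satisfies*
$$\max_{2\le b\le p}\ \sup_{\mathcal P}\ \mathbb P\left(|\check\Theta_{1b}-\Theta_{1b}|\ge\frac{c}{\log^{3/2}n}\left\{\sqrt{\frac{s}{Ng_T}}+\frac{s}{N\sqrt{m_T}}+\frac{s}{n_1+sNT/q}\right\}\right)\ge\frac14.\tag{12}$$
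*The same bound holds for estimators of the entries $\Gamma_{1b}$.*

**Corollary 2.** *Assume* (B1)*.*

*a) If a protocol with budget $T$ estimates the first row of $\Theta$, or of $\Gamma$, with error $O_p(n^{-1/2})$ uniformly over the entries and over $\mathcal P$, then*
$$g_T\gtrsim\frac{Ks}{\log^3n},\qquad m_T\gtrsim\frac{K^2s^2}{n\log^3n},\qquad n_1+\frac{sNT}q\gtrsim\frac{s\sqrt n}{\log^{3/2}n}.$$

*b) Suppose that $\bar Ks\ell=o(n)$, $T\ge CKp(p+s)\ell$ and*
$$g_T\gg\bar Ks\ell^2,\qquad m_T\gg K\bar Ks^2\ell^3/n.$$
*Then budget $T$ suffices, on $\mathcal P$, for the conclusion of Theorem 3 and for that of Theorem 2 on the first row of $\Gamma$.*

The proofs are in Appendices A.5 and A.6.

**Remark 3.** For $K\ge\sqrt n$, the conditions on $g_T$ and $m_T$ in a) and b) agree up to logarithms. For example, let $n_1=N$, $s\asymp N^\sigma$, $K\asymp N^\kappa$ and $\log q=O(\log N)$, with $0<\sigma<1<\kappa$. The least average number of bits per worker needed for efficient inference on the whole graph is then, up to logarithmic factors,
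$$\frac{pqs}{N}\quad\text{if }\kappa<2-2\sigma,\qquad\qquad\frac{pqs}N+\frac{qs^2}N\quad\text{if }\kappa>2-2\sigma.$$
The first term pays for the scores and grows with $p$. The second pays for the anchors and is shared by all responses.

**Remark 4.** If $T\le q/s$, part a) forces $n_1\gtrsim\bar Ks/\log^3n$. For balanced data this means $K\lesssim\sqrt n\log^3n/s$, so short messages cannot improve the classical range by more than logarithms. At the other extreme, let $n_1=N\asymp s$ and $K\gg\log^3n$. Then $T/K\gtrsim qN/\log^3n$, which is the size of the raw data up to logarithms. Thus Corollary 1c) extends essentially to the point where compression becomes impossible.

## 6 Discussion

Estimating the bias of the weighted average raises the admissible number of machines from $o(\sqrt n/L)$ to $o(n/L)$, without a second round and without loss of asymptotic efficiency.

The results have several limitations. The tuning uses upper bounds on the sparsity and the eigenvalues. The design is Gaussian throughout, whereas Theorem 5 of Nezakati and Pircalabelu (2024) places conditions directly on the design matrices. Theorem 2 keeps their sparsity assumption on $Q^{-1}$, which the linear-model result of Battey et al. (2018) does not need. The rows $\mathcal A$ must be chosen before communication. All $q$ rows may be chosen, but a score then takes $q(p+q)$ numbers.

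The lower bound requires large $q$ and does not address the dependence on $d$. For $K<\sqrt n$ and long messages, the two parts of Corollary 2 need not match. Finite-sample performance has not been studied here.

## A Proofs of the main results

### A.1 Proof of Lemma 1

Let $\Delta_{i,a}$ and $\Delta_{i,b}$ be columns of $\Delta_i$, so that $\hat\varepsilon_{ib}=\varepsilon_{ib}+X_i^\top\Delta_{i,b}$. The $i$-th summand of $\hat\Gamma^d_{ab,k}$, minus $\Gamma_{ab}$, is
$$-e_a^\top\Delta_{i,b}+(\omega_a-\Delta_{i,a})^\top X_i(\varepsilon_{ib}+X_i^\top\Delta_{i,b}).$$
Also,
$$(V_i+\Delta_i^\top Q\Delta_i)_{ab}=\Delta_{i,a}^\top X_i\varepsilon_{ib}+(e_a-X_iX_i^\top\omega_a)^\top\Delta_{i,b}+\Delta_{i,a}^\top X_iX_i^\top\Delta_{i,b}.$$
These two expressions add up to $\omega_a^\top X_i\varepsilon_{ib}$, which proves the first identity. The second follows by expanding $\hat\varepsilon_{ib}\hat\varepsilon_{ib'}$. ∎

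### A.2 Proof of Theorem 1

Let $\zeta_i\in\mathbb R^r$ have entries $-\omega_a^\top X_i$ and $\varepsilon_{ib}$. It is centred Gaussian with covariance at most $\Lambda I_r$, and $\Psi_i=X_i\zeta_i^\top-\mathbb E(X_i\zeta_i^\top)$.

*Step 1: the pilots.* Apply Lemma 2a) with $x=4\ell$ to each entry of each fold average of $\Psi_i$. There are $2Kqr\le2e^\ell$ such entries. With probability at least $1-Ce^{-3\ell}$, therefore, $B$ is feasible in all the pilot programs and Lemma 2b) holds for all their Gram matrices.

Lemma 2c) then bounds the error of each column by $C\sqrt{s\ell/n_k}$. Keeping the $s$ largest entries at most doubles this error, because it gives a best $s$-sparse approximation. Let $\mathcal E_f$ be the event that the resulting bound holds for every $\hat B^{(k,f)}$. It depends only on the folds $I_{kf}$.

On $\mathcal E=\mathcal E_1\cap\mathcal E_2$, for $y\in\mathcal Y$ and $i$ on machine $k$,
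$$\|\Delta_iy\|_2^2\le CL/n_k\le C.\tag{13}$$
The machines are ordered by size, so $g\ge Jn/(3K)$. Hence
$$\frac1n\sum_{i=1}^n\|\Delta_iy\|_2^2\le C\delta,\qquad\frac1g\sum_{i\in\mathcal G}\|\Delta_iy\|_2^2\le\frac{CJL}g\le C\delta.\tag{14}$$
Write $\bar\Delta$ and $\bar\Delta_{\mathcal G}$ for the averages of $\Delta_i$ over all $i$ and over $\mathcal G$. By (14), $\|\bar\Delta y\|_2$ and $\|\bar\Delta_{\mathcal G}y\|_2$ are at most $C\sqrt\delta$.

*Step 2: the term $V$.* Condition on all the second folds, on the event $\mathcal E_2$. The variables $y^\top V_iz$, $i\in\bigcup_kI_{k1}$, are then independent and centred. Their sub-exponential norms are at most $C\sqrt{L/n_k}$, and the squares of these norms sum to at most $CKL$. The same holds for the remaining observations after conditioning on the first folds. Since $x\le3KL$, Lemma 2a) gives, with probability at least $1-Ce^{-x}$,
$$|y^\top Vz|\le C\sqrt{xKL}/n=C\sqrt{x\delta/n}\le C\sqrt{x\delta/g}.$$

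*Step 3: the program at the hub.* From now on condition on all first and second folds, on the event $\mathcal E$. The $\Delta_i$ are then fixed, while the held-out observations and the anchors keep their laws. Put
$$\eta=\hat U-\hat QB=\frac1g\sum_{i\in\mathcal G}\big\{\Psi_i+(X_iX_i^\top-Q)\Delta_i\big\}-(\hat Q-Q)\bar\Delta_{\mathcal G}.$$
Fix $u\in\mathbb R^q$ and $z\in\mathcal Y$. The first part of $u^\top\eta z$ averages $g$ independent centred variables of sub-exponential norm at most $C\|u\|_2$. The second averages $m$ such variables of norm at most $C\|u\|_2\sqrt\delta$. We bound the two parts separately, so their dependence is irrelevant. For $1\le x'\le4\ell\le\min\{g,m\}$, with probability at least $1-4e^{-x'}$,
$$|u^\top\eta z|\le C\|u\|_2\sqrt{x'(1/g+\delta/m)}.\tag{15}$$

Taking coordinate vectors and $x'=4\ell$ shows that $\|\eta\|_\infty\le\lambda$ with probability at least $1-Ce^{-3\ell}$. Put $E=B-\tilde B$. By Lemma 2b) and c), with probability at least $1-Ce^{-3\ell}$, we have $\|\hat QE\|_\infty\le2\lambda$, and each column of $E$ has $\ell_1$ norm at most $Cs\lambda$ and $\ell_2$ norm at most $C\sqrt s\lambda$.

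*Step 4: the estimated bias.* Substituting $D_i=\Delta_i-E$ and $\hat U-\hat Q\tilde B=\hat QE+\eta$ into (7) gives the identity
$$\hat H-H=\frac1n\sum_{i=1}^n\Delta_i^\top(\hat Q-Q)\Delta_i+\big(\bar\Delta^\top\eta+\eta^\top\bar\Delta\big)-\big(E^\top\hat QE+E^\top\eta+\eta^\top E\big).\tag{16}$$
Multiply on the left by $y^\top$ and on the right by $z$.

The first term is the centred average, over $j\le m$, of the independent variables $n^{-1}\sum_i(A_j^\top\Delta_iy)(A_j^\top\Delta_iz)$. By the triangle inequality, Cauchy–Schwarz and (14), their sub-exponential norms are at most $C\delta$. This term is therefore at most $C\delta\sqrt{x/m}$ in modulus, with probability at least $1-2e^{-x}$.

For the second term, apply (15) to the pairs $(\bar\Delta y,z)$ and $(\bar\Delta z,y)$. It is at most $C\sqrt x(\sqrt{\delta/g}+\delta/\sqrt m)$ with probability at least $1-8e^{-x}$.

By Step 3, the third term is at most $C\|y\|_1\|z\|_1s\lambda^2\le CL(1/g+\delta/m)$. Adding these three bounds to that of Step 2 proves (10). ∎

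### A.3 Proofs of Theorems 2 and 3

Under (11), $\rho_n=o(n^{-1/2})$. Since $g\le n$, also $L=o(\sqrt n)$.

*Theorem 2.* Theorem 1 gives $R_{ab},R_{bb}=o_p(n^{-1/2})$. The variables $\omega_a^\top X_i\varepsilon_{ib}$ are independent and centred, with variance $(Q^{-1})_{aa}\Sigma_{bb}\ge\Lambda^{-2}$ and bounded fourth moments. Lyapunov's theorem therefore applies in (9). Moreover $\tilde\Sigma_{bb}-\Sigma_{bb}=o_p(1)$ by (9), and $\|\tilde\omega_a-\omega_a\|_2^2=O_p(s\lambda^2)=O_p(\rho_n)$ by Step 3 above. Slutsky's lemma completes the proof.

*Theorem 3.* Let $\theta_b=\Theta e_b$, so that $\theta_b/\Lambda\in\mathcal Y$. Apply Theorem 1 to $R$ and Lemma 2a) to $S-\Sigma$, both with $x=3\ell$. A union bound shows that, with probability tending to one, all entries of
$$\tilde\Sigma-\Sigma,\qquad(\tilde\Sigma-\Sigma)\Theta,\qquad\Theta(\tilde\Sigma-\Sigma)\Theta$$
are at most $C\sqrt{\ell/n}$ in modulus. In particular, $\Theta$ is feasible in the program defining $\hat\Theta$. If $\|v\|_1\le2\sqrt d\|v\|_2$, then for large $n$
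$$v^\top\tilde\Sigma v\ge\big(\Lambda^{-1}-4Cd\sqrt{\ell/n}\big)\|v\|_2^2\ge\|v\|_2^2/(2\Lambda).$$
By Lemma 2c), the columns of $\hat\Theta$ satisfy $\max_b\|\hat\theta_b-\theta_b\|_1\le Cd\sqrt{\ell/n}$. Direct expansion gives
$$\tilde\Theta_{bb'}-\Theta_{bb'}=-\theta_b^\top(\tilde\Sigma-\Sigma)\theta_{b'}+(\hat\theta_b-\theta_b)^\top(e_{b'}-\tilde\Sigma\theta_{b'})+(\hat\theta_{b'}-\theta_{b'})^\top(e_b-\tilde\Sigma\hat\theta_b).$$
The last two terms are uniformly at most $Cd\ell/n=o(n^{-1/2})$. This proves the entrywise bound, and hence the consistency of the variance estimate.

By Theorem 1, $\theta_b^\top R\theta_{b'}=o_p(n^{-1/2})$. Finally, $\theta_b^\top(S-\Sigma)\theta_{b'}$ averages independent centred variables with bounded fourth moments. Since $\Theta\varepsilon\sim\mathcal N_p(0,\Theta)$, their variance is $\Theta_{bb}\Theta_{b'b'}+\Theta_{bb'}^2\ge\Lambda^{-2}$. Lyapunov's theorem and Slutsky's lemma finish the proof. ∎

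### A.4 Proof of Corollary 1

a) We have $g,m\ge n_1/3\gg\bar KL$, and $K\bar KL^2/n\le\bar KL$.

b) Let $\epsilon=L\sqrt{K/n}\to0$ and $J=\lceil\sqrt\epsilon K\rceil$. Let workers $2,\dots,J$ send one anchor each. Then $J-1=o(K)$ and $g\ge\sqrt\epsilon\,n/3$, whereas $\bar KL\le\epsilon n$. Also
$$m\ge c(n/K+\sqrt\epsilon K)\ge c\sqrt\epsilon\,\bar K$$
by the arithmetic–geometric mean inequality, whereas $K\bar KL^2/n=\epsilon^2\bar K$.

c) Let $\epsilon=\bar KL/n\to0$ and $J=\lceil\sqrt\epsilon K\rceil$, and collect anchors until $m\ge\epsilon n$. Then $g\ge\sqrt\epsilon\,n/3\gg\bar KL$ and $m\gg\epsilon^2n\ge K\bar KL^2/n$. ∎

### A.5 Proof of Theorem 4

Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is jointly convex, is subadditive over products and decreases under measurable maps. It is at most the Kullback–Leibler divergence $\mathsf D(P\|P')$ and at most the $L^1$ distance. Total variation is at most $d_H$.

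*Step 1: a family of models.* Put $s_0=\lfloor(s-1)/2\rfloor$ and $h=\lfloor(q-1)/(2s_0)\rfloor$. By (B1), $s_0\ge s/4$, $h\ge n+N^2$ and $s_0h\ge q/8$.

A *pattern* selects, in each of $s_0$ blocks of length $h$, a position $j_t$ and a sign $\sigma_t$. We identify it with the unit vector in $\mathbb R^{s_0h}$ having entries $\sigma_t/\sqrt{s_0}$ at the selected positions.

Let $Z\in\mathbb R^p$ and $E_1,E_2\in\mathbb R^{s_0h}$ be independent standard Gaussian vectors. For patterns $v_1,v_2$, an index $b\ge2$ and $\tau_1,\dots,\tau_4\in[0,1/8]$, set
$$W_1=(\tau_1Z_1+\tau_2Z_b-\tau_4v_2^\top E_2)v_1+E_1,\qquad W_2=\tau_3Z_1v_2+E_2.\tag{17}$$
For the bound on $\Theta$, take $X=(W_1,W_2)$ and $Y=Z$. For the bound on $\Gamma$, take $X=(Z_1,W_1,W_2)$ and $Y_j=Z_j$ for $j\ge2$. Fill all unused coordinates with independent standard Gaussian noise.

The linear map $(Z,E_1,E_2)\mapsto(Z,W_1,W_2)$ is within $1/2$ of the identity in spectral norm. The joint covariance therefore has eigenvalues in $[1/4,9/4]$, and so do its principal submatrix $Q$ and its Schur complement $\Sigma$. It differs from the identity only on $Z_1$, $Z_b$ and the $2s_0$ selected coordinates, which gives the required sparsity. Also $\|\Gamma_j\|_2^2\le4\operatorname{Var}(Y_j)=4$. Both models thus belong to $\mathcal P$.

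Put $\vartheta=(\tau_1+\tau_3\tau_4)\tau_2$. Substituting $E_2=W_2-\tau_3Z_1v_2$ in (17) shows that the joint precision matrix has entry $\vartheta$ at $(Z_1,Z_b)$ and entry $1+\tau_2^2$ at $(Z_b,Z_b)$. Hence $\Theta_{1b}=\vartheta$ in the first model and $\Gamma_{1b}=-\vartheta/(1+\tau_2^2)$ in the second.

*Step 2: three pairs of hypotheses.* Let $c_1=\min\{c_0/22,1/64\}$, with $c_0$ from Lemma 4, and put $\tau^2=c_1s_0/(N\log n)$. Draw $v_1,v_2$ independently and uniformly. The table lists $(\tau_1,\dots,\tau_4)$ under each hypothesis.

| Pair | $b$ | Null | Alternative | $\alpha^2\log n$ |
|---|---|---|---|---|
| (i) | uniform on $\{2,\dots,p\}$ | $(\tau,0,0,0)$ | $(\tau,\alpha,0,0)$ | $c_1/g_T$ |
| (ii) | $2$ | $(0,\tau,\tau,0)$ | $(0,\tau,\tau,\alpha)$ | $c_1/m_T$ |
| (iii) | $2$ | $(0,0,0,0)$ | $(\alpha,\alpha,0,0)$ | $c_1s_0/(n_1+sNT/q)$ |

Under each null, $\vartheta=0$. Under the alternatives, $\vartheta$ equals $\tau\alpha$, $\tau^2\alpha$ and $\alpha^2$ respectively. Up to constants, these are at least the three terms in (12).

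*Step 3: the messages.* Condition on the shared randomness. Given $(v_1,v_2,b)$, the machines are independent. Let $d_k$ be the Hellinger distance between the two conditional laws of message $k$.

To bound $\mathbb Ed_k^2$, reveal all of worker $k$'s data except its sample of $W_1$. This can only increase the distance. The revealed data have the same joint law with $(v_1,v_2,b)$ under both hypotheses. Given them, $v_1$ is uniform and independent of $(v_2,b)$.

Write $\mathbf Z_j,\mathbf u\in\mathbb R^N$ for the worker's samples of $Z_j$ and $v_2^\top E_2$. In the notation of Appendix B, the columns of its sample of $W_1$ have law $P_{v_1,\mu}$ under the null and $P_{v_1,\mu+\xi}$ under the alternative. In the three cases,
$$\sqrt{s_0}\,(\mu,\xi)=(\tau\mathbf Z_1,\ \alpha\mathbf Z_b),\qquad(\tau\mathbf Z_2,\ -\alpha\mathbf u),\qquad(0,\ \alpha(\mathbf Z_1+\mathbf Z_2)).$$
Since $\mathbb P(\chi_N^2>11N)\le e^{-3N}\le n^{-3}$, the squared norms of $\mu$, $\xi$ and $\tau\mathbf Z_1/\sqrt{s_0}$ are all at most $c_0/\log n$, except with probability $3n^{-3}$. When the first or third bound fails, we bound the conditional squared distance by 2.

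Otherwise we apply Lemma 4, with $\theta$ the spectral norm of the conditional expectation of $\xi\xi^\top$. The expectation of $\theta$ over this event is at most
$$C\alpha^2N/(ps_0),\qquad C\alpha^2/s_0,\qquad C\alpha^2N/s_0$$
in the three cases. The first bound holds because an $N\times(p-1)$ standard Gaussian matrix with $p\le N$ has mean squared spectral norm at most $CN$ (Vershynin, 2018, Theorem 4.4.5). The second is Lemma 5, applied to the sample of $W_2$. The third is immediate.

Summing over the workers, and using $\sum_k\beta_k\le T$, $s_0h\ge q/8$ and $Ks_0\le n$, gives in every case
$$\sum_{k\ge2}\mathbb Ed_k^2\le C/\log n.\tag{18}$$

*Step 4: the hub.* In pairs (i) and (ii), given $(v_1,v_2,b)$, the divergence between the two laws of the hub's data is $n_1\alpha^2/2\le C/\log n$. By (18), for some value of $(v_1,v_2,b)$, the total variation between the laws of everything the hub sees is $o(1)$.

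In pair (iii), the null law does not depend on the patterns. By (18), replacing the messages under the alternative by independent messages with their null law changes the mixture over patterns by $o(1)$ in total variation. It remains to compare the hub's own data.

Given the hub's sample of $Z$, the mixture over $v_1$ has chi-squared divergence
$$\big\{1+(\cosh\|\xi\|_2^2-1)/h\big\}^{s_0}-1$$
from the null, where now $\xi=\alpha(\mathbf Z_1+\mathbf Z_2)/\sqrt{s_0}\in\mathbb R^{n_1}$. With probability at least $1-n^{-3}$, $\|\xi\|_2^2\le22c_1/\log n$. Since $s_0\le h$, the divergence is then $o(1)$.

In each pair, the sum of the two error probabilities of any test is therefore at least $1/2$ for large $n$. Apply this to the test that selects the target value nearer to the estimate. Under one of the two hypotheses, the estimation error is at least half the gap with probability at least $1/4$. Choosing the pair with the largest gap proves (12). ∎

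### A.6 Proof of Corollary 2

a) Each term of the bound in (12) must be $O(n^{-1/2})$. The claims follow on using $N\le n/K$.

b) Here $w\le2$ and $r\le p+1$. If $N<C_0L$, then $n_1=n-o(n)$ and Corollary 1a) applies. Otherwise, allot a third of the budget to each of (M1), (M2) and (M3). By Lemma 3, a score costs $O(pq\ell)$ bits and an anchor costs $O(q\ell)$ bits. Since $n_1\ge N$, we can achieve
$$g\ge c\min\{n,g_T/\ell\},\qquad m\ge c\min\{n,m_T/\ell\}.$$
The hypotheses then imply (11). ∎

## B Technical lemmas and their proofs

Say that a symmetric matrix $G$ satisfies $\mathrm{RE}(s,\kappa)$ if $v^\top Gv\ge\kappa\|v\|_2^2$ whenever $\|v\|_1\le2\sqrt s\|v\|_2$. The first lemma collects standard facts.

**Lemma 2.**

*a) If $\xi_i$ are independent and centred, with sub-exponential norms at most $\sigma_i$, then*
$$\Big|\sum_i\xi_i\Big|\le C\Big\{\Big(x\sum_i\sigma_i^2\Big)^{1/2}+x\max_i\sigma_i\Big\}$$
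*with probability at least $1-2e^{-x}$. The centred product of two centred Gaussian variables has sub-exponential norm at most $C$ times the product of their standard deviations.*

*b) Under* (A1)*, the sample second-moment matrix of $m\ge C_0L/4$ independent $\mathcal N_q(0,Q)$ vectors satisfies $\mathrm{RE}(s,1/(64\Lambda))$ with probability at least $1-Ce^{-4\ell}$.*

*c) Suppose that $G$ satisfies $\mathrm{RE}(s,\kappa)$, $\theta$ is $s$-sparse and $\|u-G\theta\|_\infty\le\lambda$. Then $v=\mathrm{DS}(G,u,\lambda)-\theta$ satisfies $\|Gv\|_\infty\le2\lambda$, $\|v\|_2\le4\sqrt s\lambda/\kappa$ and $\|v\|_1\le8s\lambda/\kappa$.*

*Proof.* Part a) is Theorem 2.8.1 and Lemma 2.7.7 of Vershynin (2018).

For b), call the matrix $G$. Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-Ce^{-cm}$, for all $v$,
$$(v^\top Gv)^{1/2}\ge\tfrac14\|Q^{1/2}v\|_2-9\big(\max_jQ_{jj}\log(q)/m\big)^{1/2}\|v\|_1.$$
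The claim follows for large $C_0$.

Part c) is the argument of Bickel et al. (2009). Feasibility gives $\|Gv\|_\infty\le2\lambda$. Minimality implies that the $\ell_1$ norm of $v$ off the support of $\theta$ is at most its $\ell_1$ norm on the support, so $\|v\|_1\le2\sqrt s\|v\|_2$. Thus $\kappa\|v\|_2^2\le2\lambda\|v\|_1\le4\sqrt s\lambda\|v\|_2$. ∎

**Lemma 3.** *If $\|\Gamma\|_\infty\le n$, Theorems 1–3 remain valid when every transmitted number is coded with $O(\ell)$ bits.*

*Proof.* Clip each number to $[-e^{A\ell},e^{A\ell}]$ and round it to a multiple of $e^{-A\ell}$, for a large constant $A$. Round the pilots first, and use the rounded pilots throughout. This preserves their sparsity and (13).

With probability at least $1-Ce^{-3\ell}$, the event $\mathcal E$ holds and all coordinates of the $X_i$, $\zeta_i$ and $A_j$ are at most $C\sqrt\ell$ in modulus. All transmitted numbers are then at most $e^{C\ell}$. For large $A$, nothing is clipped, and rounding changes $\bar\Gamma$, $\bar\Sigma$, $\hat Q$ and $\eta$ by at most $e^{-10\ell}$ entrywise.

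The restricted eigenvalue of $\hat Q$ falls by at most $4se^{-10\ell}$, and $\|\eta\|_\infty\le\lambda$ still holds after doubling $C_2$. The bounds on $E$ therefore persist. Identity (16) holds for the rounded $\hat Q$ and $\eta$. Its terms not involving $E$, and the rounding of (4), change $y^\top Rz$ by $O(1/n)$, which is $O(\rho_n)$. ∎

For the last two lemmas, let $\gamma=\mathcal N_N(0,I)$ and $\varphi_\mu(y)=\exp(\mu^\top y-\|\mu\|_2^2/2)$. Consider arrays $x=(x_{tj})_{t\le s_0,\,j\le h}$ of vectors in $\mathbb R^N$, with blocks $x_t=(x_{tj})_{j\le h}$. Write a pattern as $v=(v_t)_{t\le s_0}$, where $v_t=(j_t,\sigma_t)$. Under $P_{v,\mu}$ the entries are independent, $x_{tj_t}\sim\mathcal N_N(\sigma_t\mu,I)$, and all other entries have law $\gamma$. A superscript $M$ denotes the law of a message $M(x)$.

**Lemma 4.** *There are absolute constants $c_0\in(0,1)$ and $C$ with the following property. Let $\max\{3,N\}\le n\le h$ and $\|\mu\|_2^2\le c_0/\log n$. Let $v$ be a uniform pattern, and let $\xi$ be an independent random vector with finitely many values. Put $\theta=\|\mathbb E\xi\xi^\top\|_{\rm op}$. If $M$ takes at most $2^\beta$ values, then*
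$$\mathbb E\,d_H^2\big(P^M_{v,\mu+\xi},P^M_{v,\mu}\big)\le C\Big(\frac{\theta\beta}h+\frac{s_0}{n\log n}\Big)+2\,\mathbb P\Big(\|\xi\|_2^2>\frac{c_0}{\log n}\Big).$$

*Proof.* Replace $\xi$ by zero when $\|\xi\|_2^2>c_0/\log n$. This costs the last term and does not increase $\theta$.

*Step 1: bounded likelihood ratios.* Let $\chi$ denote clipping to $[-0.1,0.1]$, and define
$$f_0=\chi(\varphi_\mu-1),\qquad G_\xi(y)=\chi\big(\varphi_\xi(y-\mu)-1\big).$$
Let $f$ and $F_\xi$ be $f_0$ and $(1+f_0)G_\xi$, each centred under $\gamma$. Then $|f|\le0.2$, and both the modulus and the oscillation of $F_\xi$ are at most $0.22$.

For small $c_0$, clipping occurs only where $|\mu^\top y|$ or $|\xi^\top y|$ exceeds $1/20$. This set has $\gamma$-measure at most $4n^{-6}$. Note that $\varphi_{\mu+\xi}(y)=\varphi_\mu(y)\varphi_\xi(y-\mu)$ and
$$\int\{\varphi_\xi(y-\mu)-1\}\,d\gamma=e^{-\xi^\top\mu}-1,\qquad\int\{\varphi_\xi(y-\mu)-1\}^2d\gamma\le C\|\xi\|_2^2.$$
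Cauchy–Schwarz on the clipping set therefore gives
$$\|1+f-\varphi_\mu\|_{L^1(\gamma)}+\|1+f+F_\xi-\varphi_{\mu+\xi}\|_{L^1(\gamma)}\le Cn^{-3},\tag{19}$$
$$\Big|\int G_\xi\,d\gamma\Big|\le2|\xi^\top\mu|+Cn^{-3}\|\xi\|_2.\tag{20}$$
We also have $\int F_\xi^2\,d\gamma\le C/\log n$.

*Step 2: a transport inequality.* We claim that, for every probability measure $\nu$ on $\mathbb R^N$,
$$\mathbb E_\xi\Big(\int F_\xi\,d\nu\Big)^2\le C\theta\,\mathsf D(\nu\|\gamma).\tag{21}$$
Take a weight $a(\xi)$ with $\mathbb Ea(\xi)^2=1$, and put $G^a=\mathbb E_\xi[a(\xi)G_\xi]$. The map $t\mapsto\chi(e^t-1)$ is $1.1$-Lipschitz, so
$$|G^a(y)-G^a(y')|\le1.1\,\mathbb E\big|a(\xi)\,\xi^\top(y-y')\big|\le1.1\sqrt\theta\,\|y-y'\|_2.$$
By (20) and $\mathbb E\|\xi\|_2^2\le n\theta$, the mean of $G^a$ under $\gamma$ is at most $C\sqrt\theta$ in modulus. Gaussian concentration (Vershynin, 2018, Theorem 5.2.2) then bounds its sub-Gaussian norm by $C\sqrt\theta$.

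Multiplying by the bounded function $1+f_0$, which does not depend on $\xi$, and then centring preserves this bound. Thus $F^a=\mathbb E_\xi[a(\xi)F_\xi]$ satisfies $\int e^{tF^a}d\gamma\le e^{C\theta t^2}$ for all real $t$. The variational formula for relative entropy gives
$$t\int F^ad\nu\le\mathsf D(\nu\|\gamma)+C\theta t^2.$$
Optimizing over $t$ and then over $a$ proves (21).

*Step 3: modified laws.* Put
$$\bar F_\xi(x_t)=\frac1{2h}\sum_{j,\sigma}F_\xi(\sigma x_{tj}),\qquad D_\xi(x_t,v_t)=2\big\{F_\xi(\sigma_tx_{tj_t})-\bar F_\xi(x_t)\big\}.$$
Let $P_0$ and $P_1$ have independent blocks, with respective densities relative to $\gamma^{\otimes h}$
$$\tfrac12\{1+2f(\sigma_tx_{tj_t})\}+\tfrac12\qquad\text{and}\qquad\tfrac12\{1+2f(\sigma_tx_{tj_t})\}+\tfrac12\{1+D_\xi(x_t,v_t)\}.$$
Each expression in braces is a probability density. By (19), $d_H^2(P_{v,\mu},P_0)\le Cs_0n^{-3}$.

The block density of $P_1$ is $1+f+F_\xi-\bar F_\xi$. Here $1+f+F_\xi\ge1/2$, and $\int\bar F_\xi^2\,d\gamma^{\otimes h}\le C/(h\log n)$ by independence across $j$. Together with (19), this gives $d_H^2(P_{v,\mu+\xi},P_1)\le Cs_0/(n\log n)$. By the triangle inequality, it remains to prove that
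$$\mathbb Ed_H^2(P_1^M,P_0^M)\le C\theta\beta/h.$$

*Step 4: information in the message.* Generate each block by first tossing a fair coin. On heads, use the density $1+2f$ under both laws. On tails, use the density $1$ under $P_0$ and $1+D_\xi$ under $P_1$.

By convexity, we may condition on the coins and on the pairs $(v_t,x_t)$ of the heads blocks. Their law is the same under both hypotheses, and they are independent of $\xi$ and of the other $v_t$. From now on, $x$ and $v$ refer to the tails blocks only.

Fix $\xi$. Since $D_\xi(x_t,v_t)$ averages to zero over $v_t$, the marginal law of $x$ under $P_1$ is the standard Gaussian product law, which is also its law under $P_0$. The average over $v$ of $\mathsf D(P_1^M\|P_0^M)$ is therefore the mutual information $I_\xi(v;M)$.

The pairs $(v_t,x_t)$ are independent, so $v_{<t}$ is independent of $(v_t,M)$ given $x_{<t}$. Hence
$$I_\xi(v;M)=\sum_tI_\xi(v_t;M,v_{<t})\le\sum_tI_\xi(v_t;M,x_{<t}).$$
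Given $x$, the probability that $v_t=(j,\sigma)$ is $\{1+D_\xi(x_t,(j,\sigma))\}/(2h)$. Bounding relative entropy by chi-squared divergence, and then a variance over $(j,\sigma)$ by the second moment, yields
$$I_\xi(v_t;M,x_{<t})\le\frac2h\sum_{j,\sigma}\mathbb E\Big(\mathbb E\big[F_\xi(\sigma x_{tj})\mid M,x_{<t}\big]\Big)^2.$$

The law of $(x,M)$ does not depend on $\xi$. We may thus average over $\xi$ and apply (21) to the conditional law of $\sigma x_{tj}$. Since the $x_{tj}$ are independent with the symmetric law $\gamma$,
$$\mathbb E_\xi I_\xi(v;M)\le\frac{C\theta}h\sum_{t,j}I(x_{tj};M,x_{<t})\le\frac{C\theta}h\sum_tI(x_t;M\mid x_{<t})=\frac{C\theta}hI(x;M)\le\frac{C\theta\beta}h.\qquad∎$$

**Lemma 5.** *Let $v$ be uniform and $x\sim P_{v,\mu}$, with $\|\mu\|_2\le1$ and $h\ge N^2$. Put $y_t=\sigma_tx_{tj_t}-\mu$ and $\mathbf u=s_0^{-1/2}\sum_ty_t$. Then $\mathbb E\|\mathbb E(\mathbf u\mathbf u^\top\mid x)\|_{\rm op}\le C$.*

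*Proof.* Let $F$ be a polynomial map into a Euclidean space with $\int Fd\gamma=0$. By Bayes' formula, $\mathbb E[F(y_t)\mid x_t]=A(x_t)/Z(x_t)$, where
$$A(x_t)=\frac1{2h}\sum_{j,\sigma}\varphi_\mu(\sigma x_{tj})F(\sigma x_{tj}-\mu),\qquad Z(x_t)=\frac1{2h}\sum_{j,\sigma}\varphi_\mu(\sigma x_{tj})\ge e^{-1/2}.$$
The function $Z$ is the density of $x_t$ relative to $\gamma^{\otimes h}$. Under $\gamma^{\otimes h}$, the function $A$ averages $h$ independent centred terms. Using $\varphi_\mu^2=e^{\|\mu\|_2^2}\varphi_{2\mu}$, we obtain
$$\mathbb E\big\|\mathbb E[F(y_t)\mid x_t]\big\|^2=\int\frac{\|A\|^2}{Z}\,d\gamma^{\otimes h}\le\frac Ch\int\|F(y+\mu)\|^2d\gamma(y).$$
For $F(y)=y$ this is at most $CN/h$. For $F(y)=yy^\top-I$, with the Frobenius norm, it is at most $CN^2/h$.

The $y_t$ are independent given $x$, so in the positive semidefinite order
$$\mathbb E(\mathbf u\mathbf u^\top\mid x)\preceq\frac1{s_0}\sum_t\mathbb E(y_ty_t^\top\mid x_t)+\mathbb E(\mathbf u\mid x)\,\mathbb E(\mathbf u\mid x)^\top.$$
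The vectors $\mathbb E(y_t\mid x_t)$ are independent and centred. The expected spectral norm of the right side is thus at most $1+CN/\sqrt h+CN/h\le C$. ∎

## References

Arroyo, J. and E. Hou (2016). Efficient distributed estimation of inverse covariance matrices. arXiv:1605.00758.

Barnes, L. P., Y. Han, and A. Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research 21*.

Battey, H., J. Fan, H. Liu, J. Lu, and Z. Zhu (2018). Distributed testing and estimation under sparse high dimensional models. *The Annals of Statistics 46*, 1352–1382.

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics 37*, 1705–1732.

Braverman, M., A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *Proceedings of STOC*.

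Cai, T., M. Liu, and Y. Xia (2022). Individual data protected integrative regression analysis of high-dimensional heterogeneous data. *Journal of the American Statistical Association 117*, 2105–2119.

Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *The Annals of Statistics 45*, 615–646.

Cai, T. T., W. Liu, and X. Luo (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association 106*, 594–607.

Candès, E. and T. Tao (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *The Annals of Statistics 35*, 2313–2351.

Chen, M., Z. Ren, H. Zhao, and H. Zhou (2016). Asymptotically normal and efficient estimation of covariate-adjusted Gaussian graphical model. *Journal of the American Statistical Association 111*, 394–406.

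Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal 21*, C1–C68.

Dagan, Y. and O. Shamir (2018). Detecting correlations with little memory and communication. In *Proceedings of COLT*.

Hadar, U., J. Liu, Y. Polyanskiy, and O. Shayevitz (2019). Communication complexity of estimating correlations. In *Proceedings of STOC*.

Janková, J. and S. van de Geer (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics 9*, 1205–1229.

Jordan, M. I., J. D. Lee, and Y. Yang (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association 114*, 668–681.

Lee, J. D., Q. Liu, Y. Sun, and J. E. Taylor (2017). Communication-efficient sparse regression. *Journal of Machine Learning Research 18*, 1–30.

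Nezakati, E. and E. Pircalabelu (2024). Estimation and inference in sparse multivariate regression and conditional Gaussian graphical models under an unbalanced distributed setting. *Electronic Journal of Statistics 18*, 599–652. Statements and theorem numbers are quoted from LIDAM Discussion Paper ISBA 2023/21.

Raskutti, G., M. J. Wainwright, and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research 11*, 2241–2259.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421.

Sun, Y. and Y. Xia (2024). Optimal integrative estimation for distributed precision matrices with heterogeneity adjustment. arXiv:2408.06263.

Tu, J., W. Liu, X. Mao, and M. Xu (2023). Distributed semi-supervised sparse statistical inference. arXiv:2306.10395.

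van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics 42*, 1166–1202.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, J., M. Kolar, N. Srebro, and T. Zhang (2017). Efficient distributed learning with sparsity. In *Proceedings of ICML*.

Yin, J. and H. Li (2011). A sparse conditional Gaussian graphical model for analysis of genetical genomics data. *The Annals of Applied Statistics 5*, 2630–2650.

Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B 76*, 217–242.

Zhang, Y., J. C. Duchi, and M. J. Wainwright (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research 14*, 3321–3363.

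Zheng, Z., J. Zhang, Y. Li, and Y. Wu (2021). Partitioned approach for high-dimensional confidence intervals with large split sizes. *Statistica Sinica 31*, 1935–1959.
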